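\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\pk}{\mathrm{peak}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\title{Root and peak cluster size distributions\\ of Gaussian fields on fine grids}
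\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gaussian field on $\R^d$, $d\ge2$, observed on a grid has two natural cluster size laws above a threshold $u$. The root law counts each cluster once, and the peak law counts it once per local maximum. On a fixed grid both laws concentrate on singletons, and they are known to be exponentially close in $u^2$. We determine the order of their largest total variation distance over all meshes, for nondegenerate $C^2$ fields whose covariance vanishes at infinity. The answer depends on one number $m$: the least codimension in which the Voronoi cells of two nonadjacent sites meet, in the metric given by the gradient covariance. As $u\to\infty$, the distance stays bounded away from zero if $m=1$, has order $u^{-m}$ if $2\le m\le d$, and is exponentially small in $u^2$ if such cells never meet. For isotropic fields in three dimensions, 6-, 18- and 26-connectivity thus give the rates $u^{-2}$, $u^{-3}$ and $e^{-\Theta(u^2)}$. Under nearest-neighbor connectivity the distance tends to zero only when the gradient covariance is diagonal. For the isotropic squared-exponential covariance, it is asymptotic to $u^{-2}$ under planar nearest-neighbor connectivity, and equals $\exp\{-u^2/(2d+2)+o(u^2)\}$ under Moore connectivity.
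\end{abstract}

\section{Introduction}

The size of a region where a noisy image exceeds a threshold is a standard test statistic, notably in brain imaging \cite{Friston94}. The noise is usually modeled as a smooth Gaussian field $f$ on $\R^d$, whereas the data are its values
\[
X_t=f(\delta t),\qquad t\in\Z^d,
\]
on a grid of mesh $\delta>0$. The analyst chooses which sites are adjacent, typically giving each site 4 or 8 neighbors in the plane and 6, 18 or 26 in space. This choice determines the clusters, which are the components of $\{t:X_t>u\}$, and the peaks, which are the local maxima above $u$.

Cheng and Ginos \cite{CG} studied two cluster size laws for lattice fields. The \emph{root law} describes a typical cluster. The \emph{peak law} describes the cluster of a typical peak, and has the advantage that its normalizing constant is a local probability. For a stationary Gaussian field on a fixed lattice, they showed that the total variation distance between the two laws is at most $e^{-\alpha u^2}$ for large $u$ \cite[Corollary 3.8]{CG}. As they point out, the reason is that nearly all high clusters are singletons. For a sampled smooth field the resulting exponent $\alpha$ has order $\delta^2$. The bound therefore does not tend to zero when $\delta u$ stays bounded, which is exactly when cluster size carries information. We ask whether the two laws merge \emph{uniformly in the mesh}, and at what rate.

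The continuum suggests that they should merge exponentially fast. Cheng, He and Shi \cite[Theorem 3.5]{CHS} proved that the continuous cluster of a local maximum above $u$ contains a second local maximum with probability $O(e^{-cu^2})$. On the line, discrete peak intensities and height laws of smooth processes converge to their continuous counterparts \cite{CG2}. In higher dimensions there are signs of a different behavior. Worsley \cite{Worsley05} and Taylor, Worsley and Gosselin \cite{TWG} computed the intensity of nearest-neighbor peaks for separable squared-exponential covariances. Lin, Schwartzman and Davenport \cite{LSD} observed numerically that the associated height law differs from the continuous one even for very smooth data, and attributed this to the omitted diagonal neighbors. In a deterministic setting, Domokos, L\'angi and Szab\'o \cite{DLS} showed that one equilibrium of a smooth surface can split into several under arbitrarily fine discretization. None of these works compares the two size laws as the mesh varies.

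We work throughout under the following hypothesis, where $o$ is the origin.

\begin{assumption}[Smooth nondegenerate field]\label{ass}
The dimension is $d\ge2$, and $f$ is a centered, unit-variance, stationary Gaussian field with almost surely $C^2$ paths. Its covariance $r(x)=\E[f(o)f(x)]$ tends to zero as $\|x\|\to\infty$. The Gaussian vector formed by $f(o)$, $\nabla f(o)$ and $\partial_{ij}f(o)$, $i\le j$, is nondegenerate.
\end{assumption}

The last two conditions hold whenever $f$ has a spectral density. We need no rate of decay for $r$, and we do not assume that all clusters are finite.

Let $\Delta^*(u)$ be the supremum over $\delta>0$ of the distance between the root and peak laws. Tile $\R^d$ by the Voronoi cells of $\Z^d$ in the metric $\Lambda=\Cov(\nabla f(o))$. Let $m$ be the least codimension in which the cells of two distinct nonadjacent sites meet, with $m=\infty$ if they never do. Under Assumption~\ref{ass} we prove the following as $u\to\infty$.

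\begin{enumerate}[label=(\roman*)]
\item For every finite symmetric neighborhood system containing the nearest neighbors,
\[
\Delta^*(u)\asymp1\ \text{ if }m=1,\qquad
\Delta^*(u)\asymp u^{-m}\ \text{ if }2\le m\le d,\qquad
\Delta^*(u)=e^{-\Theta(u^2)}\ \text{ if }m=\infty
\]
(Theorem~\ref{thm:main}). Under 4-connectivity in the plane, or 6- or 18-connectivity in space, the exponential rate is not uniform for any field (Corollary~\ref{cor:never}).

\item For $2\le m\le d$ we identify the leading term of the distance when $\delta u$ has a finite positive limit (Theorem~\ref{thm:leading}).

\item If $\Lambda$ is a multiple of the identity, we find the limit of $u^d\Delta^*(u)$ for planar 4-connectivity, for 18-connectivity and for their analogues in all dimensions (Theorem~\ref{thm:constant}). The proof shows that secondary peaks select cluster sizes from a set of integers of density zero.

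\item For squared-exponential covariances with diagonal $\Lambda$ and Moore connectivity, we find the exact exponential rate of $\Delta^*(u)$ (Theorem~\ref{thm:moore}).
\end{enumerate}

For example, the planar covariance $e^{-\|x\|^2}$ used in \cite[Section 6]{CG} gives
\[
\Delta^*(u)\sim u^{-2}\ \text{ with 4 neighbors},\qquad
\Delta^*(u)=e^{-u^2/6+o(u^2)}\ \text{ with 8 neighbors}.
\]

We start from two classical ideas: the parabolic shape of a Gaussian field near a high point \cite{Lindgren72}, and the critical mesh $\delta\asymp1/u$ of Pickands \cite{Pickands69,Piterbarg04}. When $m\ge2$ the limiting paraboloid has only one lattice peak, so the whole distance comes from the fluctuations around it.

Section~\ref{sec:setup} introduces the two laws and the number $m$. Section~\ref{sec:uniform} contains the classification and examples, and Section~\ref{sec:exact} the exact asymptotics. Section~\ref{sec:discussion} comments on scope. The longer proofs are in the Appendix.

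\section{Root and peak sampling on a grid}\label{sec:setup}

\subsection{General formulation}

A \emph{neighborhood system} is a finite set $\cN=-\cN\subset\Z^d\setminus\{o\}$ containing the unit vectors $e_1,\dots,e_d$. Sites $s$ and $t$ are adjacent if $t-s\in\cN$. The usual choices are
\[
\cN_j=\{v\in\Z^d:\|v\|_\infty=1,\ \|v\|_1\le j\},\qquad 1\le j\le d.
\]
Here $\cN_1$ is nearest-neighbor connectivity and $\cN_d$ is Moore connectivity. For $d=3$, $\cN_2$ is 18-connectivity.

Let $C_u(o)$ be the cluster of the origin, taken to be empty if $X_o\le u$. Define
\begin{align*}
A_u&=\{X_o>u,\ X_o\ge X_t\text{ for all }t\in\cN\},\\
H_u&=\{0<|C_u(o)|<\infty,\ X_o\ge X_t\text{ for all }t\in C_u(o)\},
\end{align*}
and put $\rho_u^{\pk}=\P(A_u)$ and $\rho_u=\P(H_u)$. The dependence on $\delta$ is suppressed. We have $H_u\subset A_u$, and on $A_u\setminus H_u$ we call the origin a \emph{secondary peak}.

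\begin{definition}[Root and peak laws]
The variables $S_u$ and $S_u^{\pk}$ have the law of $|C_u(o)|$ given $H_u$ and given $A_u$, respectively. Regarding both as laws on $\{1,2,\dots,\infty\}$, set
\[
\Delta(u,\delta)=\dTV\bigl(\mathcal L(S_u),\mathcal L(S_u^{\pk})\bigr),\qquad
\Delta^*(u)=\sup_{\delta>0}\Delta(u,\delta),
\]
where $\dTV(\mu,\nu)=\frac12\sum_k|\mu\{k\}-\nu\{k\}|$.
\end{definition}

In \cite{CG} a finite cluster is rooted at its lexicographically first site. We root it at its highest site, which is almost surely unique. By stationarity, either rule gives size-$k$ roots the intensity $w_k=\P(|C_u(o)|=k)/k$. Hence $\mathcal L(S_u)$ is the root law of \cite[Remark 2.3]{CG}. Proposition~\ref{prop:first} shows that $\rho_u>0$ for every $\delta$ once $u$ is large.

Let $\varepsilon(u,\delta)=1-\rho_u/\rho_u^{\pk}$ be the proportion of secondary peaks, and let $\nu_{u,\delta}$ be the law of $|C_u(o)|$ given $A_u\setminus H_u$. The upper bound below is that of \cite[Theorem 3.7]{CG}.

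\begin{lemma}\label{lem:sandwich}
If $\rho_u>0$, then $\Delta(u,\delta)=\varepsilon(u,\delta)\,\dTV(\mathcal L(S_u),\nu_{u,\delta})$, where the product is zero if $\varepsilon(u,\delta)=0$. In particular,
\[
\P(S_u=1)\,\varepsilon(u,\delta)\le\Delta(u,\delta)\le\varepsilon(u,\delta).
\]
\end{lemma}

\begin{proof}
The peak law is the mixture $(1-\varepsilon)\mathcal L(S_u)+\varepsilon\nu_{u,\delta}$, and $\nu_{u,\delta}\{1\}=0$.
\end{proof}

\subsection{Voronoi contacts}

Write $\langle x,y\rangle_\Lambda=x^\top\Lambda y$, with norm $\|\cdot\|_\Lambda$. Unless stated otherwise, orthogonality and volumes of every dimension refer to this inner product. Zero-dimensional volume is counting measure. For a symmetric matrix $Q$, write $Q[t]=t^\top Qt$. The paraboloid with apex $z$ is
\[
q_z(t)=\langle z,t\rangle_\Lambda-\tfrac12\|t\|_\Lambda^2=\tfrac12\bigl(\|z\|_\Lambda^2-\|t-z\|_\Lambda^2\bigr).
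\]
The origin is a global, respectively local, maximum of $q_z$ on $\Z^d$ when $z$ belongs to
\[
V=\{z:q_z(t)\le0\text{ for all }t\in\Z^d\},\qquad
V_\cN=\{z:q_z(t)\le0\text{ for all }t\in\cN\}.
\]
Thus $V$ is the Voronoi cell of the origin. For $v\in\Z^d\setminus\{o\}$, let
\[
\Gamma_v=V\cap(V+v)=\{y\in V:q_y(v)=0\}.
\]
Call $v$ a \emph{contact} if this face of $V$ is nonempty, and a \emph{missing contact} if in addition $v\notin\cN$. There are finitely many contacts.

\begin{definition}[Contact codimension]
Set
\[
m=m(\Lambda,\cN)=\min\{d-\dim\Gamma_v:\ v\text{ is a missing contact}\}\in\{1,\dots,d,\infty\},
\]
with $\min\varnothing=\infty$. Let $\cM$ be the set of missing contacts attaining the minimum.
\end{definition}

For a contact $v$, let $D_v$ be the set of lattice points nearest to $v/2$ in the metric $\Lambda$, and let $L_v$ be its linear span. Part (i) of the next lemma is classical \cite{CS92}. Part (ii) rests on the fact that descent across Voronoi facets finds a nearest lattice point, as in \cite{SFS09}.

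\begin{lemma}[Geometry of contacts]\label{lem:geom}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item A vector $v\ne o$ is a contact if and only if it minimizes $\|\cdot\|_\Lambda$ on $v+2\Z^d$. In that case $\Gamma_v$ has affine hull $v/2+L_v^\perp$, and $\{t\in\Z^d:q_y(t)=0\}=D_v$ for every $y$ in the relative interior of $\Gamma_v$.
\item If $m=1$, then $V_\cN\setminus V$ has positive volume. If $m\ge2$, then $V_\cN=V$, and every nonempty set of the form $\{t\in\Z^d:q_z(t)>c\}$ is connected.
\item If $v\in\cM$, then $D_v\setminus\{o,v\}\subset\cN$.
\end{enumerate}
\end{lemma}

\subsection{First-order limits}

For $a\ge0$ and a polyhedral set $B$, integrate in the dimension of $B$ to define
\[
J_a(B)=\int_Be^{-a^2\|z\|_\Lambda^2/2}\,dz.
\]
For $a>0$ and $h>0$, the set
\[
\cE_a(h,z)=\{t\in\Z^d:h+a^2q_z(t)>0\}
\]
consists of the lattice points in an ellipsoid centered at $z$. Let $\mu_a$ be the law of $|\cE_a(h,z)|$ when $h$ is standard exponential and, independently, $z$ has density proportional to $e^{-a^2\|z\|_\Lambda^2/2}$ on $V$. Let $\mathcal B_k$ be the $k$th Brillouin zone, the set of points whose $k$th nearest lattice point is $o$. We write $\phi$ and $\Psi$ for the standard normal density and tail.

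\begin{proposition}[First-order limits]\label{prop:first}
Under Assumption~\ref{ass} there are $c,u_0>0$ such that
\begin{equation}\label{eq:rho-lower}
\rho_u\ge c\min(1,\delta u)^d\,\Psi(u),\qquad u\ge u_0,\ \delta>0.
\end{equation}
Let $u\to\infty$ with $\delta u\to a\in[0,\infty)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $a=0$, then $\rho_u^{\pk}/\rho_u\to\vol(V_\cN)/\vol(V)$.
\item If $m=1$, then $\liminf\varepsilon(u,\delta)>0$.
\item If $a>0$, then $\liminf\P(S_u=1)>0$. If also $m\ge2$, then $\mathcal L(S_u)\to\mu_a$ in total variation, and
\begin{equation}\label{eq:brillouin}
\mu_a\{k,k+1,\dots\}=J_a(\mathcal B_k)/J_a(V),\qquad k\ge1.
\end{equation}
\end{enumerate}
\end{proposition}

\section{Comparison uniformly in the mesh}\label{sec:uniform}

\subsection{The three regimes}

Throughout, $\bar\delta=\min(1,\delta)$.

\begin{theorem}[Uniform root--peak comparison]\label{thm:main}
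Suppose Assumption~\ref{ass} holds, and let $\cN$ be a neighborhood system. There are $c,C,u_0>0$, depending on the law of $f$ and on $\cN$, such that the following hold for $u\ge u_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m=1$, then $\Delta^*(u)\ge c$. In fact, $\liminf_{u\to\infty}\Delta(u,a/u)>0$ for every $a>0$.
\item If $2\le m\le d$, then $cu^{-m}\le\Delta^*(u)\le Cu^{-m}$. Moreover, for all $\delta>0$,
\begin{equation}\label{eq:uniform}
\Delta(u,\delta)\le\varepsilon(u,\delta)\le Cu^{-m}e^{-c\bar\delta^2u^2}.
\end{equation}
\item If $m=\infty$, then $e^{-Cu^2}\le\Delta^*(u)\le e^{-cu^2}$.
\end{enumerate}
\end{theorem}

The exponent has a simple explanation. Near a high peak, the rescaled field is a paraboloid $q_z$ whose curvature is perturbed by a random matrix of order $1/u$. When $m\ge2$, two nonadjacent sites can both be peaks only if $z$ is within $O(1/u)$ of the common face of their Voronoi cells. A tube of this width around a face of codimension $m$ has volume of order $u^{-m}$.

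\begin{corollary}[Necessary size of a neighborhood]\label{cor:never}
Suppose Assumption~\ref{ass} holds and $\cN$ misses a nonzero class of $\Z^d/2\Z^d$. Then $\Delta^*(u)\ge cu^{-d}$ for large $u$. This applies whenever $|\cN|<2^{d+1}-2$, and to $\cN_j$ for every $j<d$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:geom}(i), a shortest vector of the class is a missing contact, so $m\le d$. A symmetric set meeting all $2^d-1$ nonzero classes has at least two vectors in each. For $j<d$, the set $\cN_j$ misses the class of $(1,\dots,1)$.
\end{proof}

\subsection{The leading term in the polynomial regime}

Let $2\le m\le d$, and let
\[
G=\nabla^2f(o)+f(o)\Lambda
\]
be the part of the Hessian that is independent of the height. Put $g_\zeta(t)=\langle\zeta,t\rangle_\Lambda+\frac12G[t]$. For $v\in\cM$ the space $L_v$ has dimension $m$, and we define
\begin{equation}\label{eq:kappa}
\kappa_v=\E\vol\bigl\{\zeta\in L_v:\ g_\zeta(v)>0,\ \ g_\zeta(t)<0\text{ for all }t\in D_v\setminus\{o,v\}\bigr\},
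\end{equation}
\[
K(a)=\frac1{J_a(V)}\sum_{v\in\cM}\kappa_vJ_a(\Gamma_v).
\]
For $a>0$, let $\nu_a$ be the law of $|\cE_a(h,y)|$. Here $h$ is standard exponential and, independently, $y$ has law proportional to $\sum_{v\in\cM}\kappa_ve^{-a^2\|y\|_\Lambda^2/2}\,dy|_{\Gamma_v}$.

\begin{theorem}[Leading term]\label{thm:leading}
Suppose Assumption~\ref{ass} holds and $2\le m\le d$. Then $0<\kappa_v<\infty$ for each $v\in\cM$. If $u\to\infty$ and $\delta u\to a\in[0,\infty)$, then
\[
u^m\varepsilon(u,\delta)\to K(a).
\]
If $a>0$, then also $\nu_{u,\delta}\to\nu_a$ in total variation, and
\[
u^m\Delta(u,\delta)\to K(a)\,\dTV(\mu_a,\nu_a)>0.
\]
\end{theorem}

\subsection{Examples}

\begin{example}[Diagonal gradient covariance]\label{ex:diag}
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, which includes all isotropic fields. Then $V=[-\frac12,\frac12]^d$. The contacts are the vectors with $\|v\|_\infty=1$, and $\Gamma_v$ has codimension $\|v\|_1$. Hence $m=j+1$ for $\cN_j$ with $j<d$, and $m=\infty$ for $\cN_d$. In two and three dimensions this gives the following orders.
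\begin{center}
\begin{tabular}{lccccc}
\toprule
&\multicolumn{2}{c}{$d=2$}&\multicolumn{3}{c}{$d=3$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-6}
Neighbors&4&8&6&18&26\\
\midrule
$\Delta^*(u)$&$u^{-2}$&$e^{-\Theta(u^2)}$&$u^{-2}$&$u^{-3}$&$e^{-\Theta(u^2)}$\\
\bottomrule
\end{tabular}
\end{center}
For $\cN_1$ and $v=e_i+e_j$, use the coordinates $x_i=-g_\zeta(e_i)$ and $x_j=-g_\zeta(e_j)$. The set in \eqref{eq:kappa} becomes the triangle $\{x_i>0,\ x_j>0,\ x_i+x_j<G_{ij}\}$. Thus $\kappa_v=\Var(G_{ij})/(4\sqrt{\lambda_i\lambda_j})$, and the same holds for the other choices of signs in $\pm e_i\pm e_j$. Therefore
\begin{equation}\label{eq:KNN}
K(a)=\sum_{i<j}\frac{\Var\partial_{ij}f(o)}{\lambda_i\lambda_j}\,\chi(a^2\lambda_i)\chi(a^2\lambda_j),
\qquad
\chi(s)=\frac{e^{-s/8}}{\int_{-1/2}^{1/2}e^{-sx^2/2}\,dx}.
\end{equation}
If $r$ is a product of functions of the separate coordinates, then $K(0)=\binom d2$.
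\end{example}

\begin{example}[Nearest neighbors and anisotropy]
For $\cN_1$ and general $\Lambda$, the cell $V_\cN$ is the parallelepiped $\{z:|(\Lambda z)_i|\le\Lambda_{ii}/2\text{ for all }i\}$. Hence
\[
\frac{\vol(V_\cN)}{\vol(V)}=\frac{\Lambda_{11}\cdots\Lambda_{dd}}{\det\Lambda}.
\]
By Proposition~\ref{prop:first}(i), this is the limiting ratio of peaks to clusters on very fine grids. By Hadamard's inequality it exceeds one unless $\Lambda$ is diagonal. Any correlation between partial derivatives therefore gives $m=1$, and then $\Delta^*(u)$ does not tend to zero.
\end{example}

\begin{example}[Moore neighbors in the plane]
For $d=2$ and $\cN_2$, we have $m=\infty$, $2$ or $1$ according as $|\Lambda_{12}|$ is less than, equal to or greater than $\min(\Lambda_{11},\Lambda_{22})$. To see this, assume by symmetry that $\Lambda_{12}=-\gamma\le0$ and $\Lambda_{11}\le\Lambda_{22}$. Then
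\[
\|x\|_\Lambda^2=(\Lambda_{11}-\gamma)x_1^2+(\Lambda_{22}-\gamma)x_2^2+\gamma(x_1-x_2)^2.
\]
If $\gamma<\Lambda_{11}$, the representative in $\{0,1\}^2$ of a parity class minimizes all three squares, so every contact has $\|v\|_\infty=1$. If $\gamma=\Lambda_{11}$, the lattice basis $(1,0),(1,1)$ is orthogonal. The missing contacts are then $\pm(2,1)$, of codimension two. If $\gamma>\Lambda_{11}$, neither $(0,1)$ nor $(1,-1)$ is shortest in its class. Were $m\ge2$, the cell $V$ would be cut out by $\pm(1,0)$ and $\pm(1,1)$ alone. This basis is not orthogonal, so Hadamard's inequality would give $V$ Euclidean area greater than one, which is impossible.
\end{example}

\section{Exact worst-case asymptotics}\label{sec:exact}

\subsection{A sharp constant}

When only the longest diagonals are omitted, the bound $\Delta\le\varepsilon$ is asymptotically attained in the worst case.

\begin{theorem}[Sharp polynomial constant]\label{thm:constant}
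Suppose Assumption~\ref{ass} holds, $\Lambda=\lambda I$ and $\cN=\cN_{d-1}$. Then
\[
\lim_{u\to\infty}u^d\Delta^*(u)=K(0).
\]
In particular, under planar nearest-neighbor connectivity,
\[
\Delta^*(u)\sim\frac{\Var\partial_{12}f(o)}{\lambda^2u^2}.
\]
\end{theorem}

The reason is arithmetic. In this setting a secondary peak requires the apex to lie near the center of a grid cube. As a ball around such a center grows, it acquires lattice points in batches, and its count skips almost all integers. A ball with a uniformly distributed center rarely has one of the remaining counts. Consequently $\mu_a$ and $\nu_a$ become mutually singular as $a\to0$.

\subsection{A sharp exponential rate}

\begin{theorem}[Moore connectivity]\label{thm:moore}
Let $d\ge2$, $\cN=\cN_d$ and $r(x)=\exp\{-\frac12\sum_j\lambda_jx_j^2\}$, where $0<\lambda_1\le\dots\le\lambda_d$. Then
\[
\lim_{u\to\infty}-\frac1{u^2}\log\Delta^*(u)=\frac\beta2,\qquad
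\beta=\frac{\lambda_1}{2\lambda_1+\lambda_2+\dots+\lambda_d}.
\]
In the isotropic case the rate is $1/(2d+2)$.
\end{theorem}

The rate is approached on fine grids by pairs of peaks at displacement $(2,1,\dots,1)$, a knight's move in the plane. The matching upper bound must cover all meshes and all cluster shapes. We obtain it by finding, for any finite cluster with two peaks, a small parallelogram on which concavity fails. This comparison is in the spirit of discrete midpoint convexity \cite{MMTT}.

\section{Discussion}\label{sec:discussion}

Whether the peak law can stand in for the root law at every resolution depends on how well the adjacency fits the gradient covariance. Theorem~\ref{thm:main} gives an exact rule for uniform exponential accuracy: two sites must be adjacent whenever their Voronoi cells touch. Moore connectivity satisfies the rule for isotropic fields. Strong anisotropy oblique to the grid can require longer steps.

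The polynomial regime requires two lattice vectors that are neither equal nor opposite to have the same $\Lambda$-length. It thus occurs on a null set of matrices. That set nevertheless contains every isotropic model under 4-, 6- or 18-connectivity.

Our constants are not uniform in $\Lambda$, so a matrix close to a boundary between regimes may need a very high threshold to show its limiting behavior. We have not determined the exponential rate for a general covariance with $m=\infty$. Outside the setting of Theorem~\ref{thm:constant}, we also do not know whether $u^m\Delta^*(u)$ converges when $2\le m\le d$.

\appendix
\section{Appendix: Proofs}

Constants $c,C>0$ may change between occurrences and never depend on $u$ or $\delta$. Limits are taken along arbitrary sequences of pairs $(u,\delta)$. We write $B_s$ for the closed Euclidean ball of radius $s$ about $o$, and $\|\cdot\|_{C^2}$ for the largest supremum over $B_1$ of the absolute values of the derivatives of order at most two.

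We use the Borell--TIS inequality \cite[Theorem 2.1.1]{AT07} in the following form. If $M$ is an almost surely finite supremum of countably many centered jointly Gaussian variables with variances at most $\sigma^2$, then $\E M<\infty$ and $\P(M>\E M+y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$.

\subsection*{Proof of Lemma~\ref{lem:geom}}

(i) The convex set $\Gamma_v$ is invariant under $y\mapsto v-y$. If nonempty, it therefore contains $v/2$ in its relative interior. Thus $v$ is a contact exactly when $v/2\in V$, that is, when $\|v\|_\Lambda\le\|v-2t\|_\Lambda$ for all $t\in\Z^d$. For each $t$, the affine function $y\mapsto q_y(t)$ is nonpositive on $\Gamma_v$. It vanishes at a relative interior point only if it vanishes on all of $\Gamma_v$. The active constraints at every relative interior point are hence those at $v/2$, which are indexed by $D_v$. They cut out the affine hull $v/2+L_v^\perp$.

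(ii) If $m=1$ and $v\in\cM$, then $D_v$ lies on a line and on a sphere, so $D_v=\{o,v\}$. The point $v/2$ is then interior to $V_\cN$ and on the boundary of $V$, which proves the first claim.

If $m\ge2$, every facet of $V$ comes from a vector in $\cN$, so $V_\cN=V$. Since
\begin{equation}\label{eq:shift}
q_z(t+s)-q_z(t)=q_{z-t}(s),
\end{equation}
every local maximum of $q_z$ on $\Z^d$ is then global. Suppose first that the values $q_z(t)$ are distinct. From every site an ascending path leads to the unique maximum, so the superlevel sets are connected. For general $z$, the finite set $\{q_z>c\}$ equals $\{q_{z'}>c'\}$ for some $c'$ slightly above $c$ and some nearby $z'$ with distinct values.

(iii) Let $t\in D_v\setminus\{o\}$ with $t\notin\cN$. By (i), $\Gamma_t\supset\Gamma_v$. Minimality of $m$ gives $\dim\Gamma_t\le\dim\Gamma_v$. Nested faces of equal dimension coincide, so their centers $t/2$ and $v/2$ agree. \qed

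\subsection*{Estimates uniform in the mesh}

The first estimate is the singleton argument of \cite{CG}, with the mesh made explicit.

\begin{lemma}\label{lem:single}
For all $u,\delta>0$,
\[
\Psi(u)\bigl(1-Ce^{-c\bar\delta^2u^2}\bigr)\le w_1\le\rho_u\le\rho_u^{\pk}\le\Psi(u).
\]
In particular, $\varepsilon(u,\delta)\le Ce^{-c\bar\delta^2u^2}$.
\end{lemma}

\begin{proof}
If $r(x)=1$ for some $x\ne o$, then $r$ is periodic, contrary to its decay. Since $\Lambda$ is positive definite, it follows that $1-r(x)\ge c\min(1,\|x\|)^2$. For $s\in\cN$, the variance of $(X_o+X_s)/2$ is therefore at most $1/(1+c\bar\delta^2)$. The function $\Psi(x)e^{x^2/2}$ decreases, so $\P(X_o>u,X_s>u)\le\Psi(u)e^{-c\bar\delta^2u^2/2}$. Now sum over $s$.
\end{proof}

On a very fine grid, a given site is rarely a local maximum. The next bound retains the corresponding factor $\delta^d$.

\begin{lemma}\label{lem:conc}
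Let $M=\sup_i|Y_i|$ for a countable family of centered variables that are jointly Gaussian with $f$. Suppose $\Var Y_i\le\sigma^2$ and $\E M\le M_0$. For $0<\gamma<1/(2\sigma^2)$ there is a constant $C$, depending only on $\sigma$, $M_0$, $\gamma$ and the law of $f$, such that
\[
\P(A_u,\ M>y)\le C\bar\delta^de^{-\gamma y^2},\qquad u,\delta,y>0.
\]
\end{lemma}

\begin{proof}
For $\delta$ above any fixed $\delta_1\in(0,1)$, this is the Borell--TIS inequality. Let $\delta\le\delta_1$, and put $\xi=\nabla f(o)$ and $W=\|f\|_{C^2}$. Define $\widetilde M$ and $\widetilde W$ like $M$ and $W$, after subtracting from each Gaussian variable its conditional mean given $\xi$. The pair $(\widetilde M,\widetilde W)$ is independent of $\xi$, and
\[
|M-\widetilde M|+|W-\widetilde W|\le C\|\xi\|.
\]
On $A_u$, comparison of $X_o$ with $X_{\pm e_i}$ gives $|\xi_i|\le\delta W/2$. For small $\delta_1$ this implies $\|\xi\|\le C\delta\widetilde W$, and hence $M\le M':=\widetilde M+C\delta\widetilde W$. As $\xi$ has a bounded density,
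\[
\P(A_u,\ M>y)\le C\delta^d\,\E\bigl[\widetilde W^d\,\mathbf 1\{M'>y\}\bigr].
\]
The variable $M'$ has bounded mean and is a supremum of centered Gaussian variables with standard deviations at most $\sigma+C\delta_1$. Choose $\delta_1$ so that $2\gamma(\sigma+C\delta_1)^2<1$. Since $\widetilde W$ has all moments, the H\"older and Borell--TIS inequalities finish the proof.
\end{proof}

Introduce the rescaled height, apex and field
\[
h=u(f(o)-u),\qquad z=\frac{\Lambda^{-1}\nabla f(o)}{\delta u},\qquad F(t)=\frac{f(\delta t)-f(o)}{\delta^2u},\quad t\in\R^d.
\]
Then $F(o)=0$, $\nabla F(o)=\Lambda z$, and
\begin{equation}\label{eq:exceed}
X_t>u\iff h+(\delta u)^2F(t)>0.
\end{equation}
The following localization uses concavity on a ball and a barrier on an annulus, as in the continuum result \cite[Theorem 3.5]{CHS}.

\begin{lemma}\label{lem:local}
There is $T\ge\max_{s\in\cN}\|s\|$, depending only on $\Lambda$ and $\cN$, with the following property. For every $\eta>0$ there are $\eta_0>0$ and $\delta_0\in(0,1/(2T)]$ such that the event $\Omega=\{\|f/u-r\|_{C^2}\le\eta_0\}$ satisfies
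\begin{equation}\label{eq:bad}
\P(A_u\setminus\Omega)\le C\delta^de^{-(1/2+c)u^2},\qquad u\ge1,\ \delta\le\delta_0.
\end{equation}
For such $u$ and $\delta$, the following hold on $A_u\cap\Omega$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $C_u(o)$ is finite, all its peaks lie in $B_T$, and $z\in B_T$;
\item $|F-q_z|\le\eta$ on $B_{2T}$;
\item $F(t)\le\langle z,t\rangle_\Lambda-\frac14\|t\|_\Lambda^2$ for $t\in C_u(o)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta'>0$ be less than half the smallest eigenvalue of $\Lambda$. Since $\nabla^2r(o)=-\Lambda$ and $r<1$ away from $o$, we can choose $b\le1/2$ and then $\eta_0$ so that, on $\Omega$,
\[
\|\nabla^2f/u+\Lambda\|\le\eta'\ \text{ on }B_{2b},\qquad f<u\ \text{ on }B_{2b}\setminus B_b.
\]
If $\delta\max_{s\in\cN}\|s\|\le b$, no lattice path jumps over the annulus, so $C_u(o)\subset B_{b/\delta}$. On $B_{2b/\delta}$ we have $\frac12\Lambda\preceq-\nabla^2F\preceq\frac32\Lambda$, which gives (c).

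At a peak $t\in C_u(o)$, the inequalities $F(t\pm e_i)\le F(t)$ give $|\partial_iF(t)|\le\frac34\Lambda_{ii}$. Taking $t=o$ bounds $z$. For any other peak,
\[
\tfrac12\|t\|_\Lambda^2\le(\nabla F(o)-\nabla F(t))^\top t\le C\|t\|.
\]
This proves (a), with $T$ independent of $\eta'$. Taking $\eta'\le\eta/(2T^2)$ and $\delta_0=b/T$ gives (b) by Taylor's formula.

To prove \eqref{eq:bad}, let $W=\|f-f(o)r\|_{C^2}$, and note that $f-f(o)r$ is independent of $f(o)$. There is $\eta_1>0$ such that, on $A_u\setminus\Omega$, either $f(o)>(1+\eta_1)u$ or $W>\eta_1u$. In both cases, for $0<\theta\le1$,
\[
|f(o)|+\theta W>(1+\theta\eta_1)u.
\]
The left side is a supremum of Gaussian variables with variances at most $1+C\theta^2$. Choose $\theta$ with $(1+\theta\eta_1)^2>1+C\theta^2$ and apply Lemma~\ref{lem:conc}.
\end{proof}

We now fix $\eta\le1$, and with it $\Omega$ and $\delta_0$. We require that $4\eta\le\|v\|_\Lambda^2$ for all nonzero $v\in\Z^d$. We also require that, for each $v\in\Z^d\cap B_T$ with $V_\cN\cap(V_\cN+v)=\varnothing$, the system
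\begin{equation}\label{eq:system}
q_z(s)\le2e,\qquad q_{z-v}(s)\le2e,\qquad s\in\cN,
\end{equation}
has no solution $z\in B_T$ when $0\le e\le\eta$. This is possible by compactness.

\subsection*{The field given its height and gradient}

Since $f$ is $C^2$, the covariance $r$ is $C^4$. Gaussian regression gives
\begin{equation}\label{eq:regression}
f(x)=(u+h/u)\,r(x)-\delta u\,z^\top\nabla r(x)+R(x).
\end{equation}
The residual $R$ is a $C^2$ Gaussian field that is independent of $(h,z)$ and does not depend on $u$ or $\delta$. It satisfies $R(o)=0$, $\nabla R(o)=0$ and $\nabla^2R(o)=G$. Through \eqref{eq:regression}, we regard events as functions of $(R,h,z)$. For every event $B\subset\{f(o)>u\}$,
\begin{equation}\label{eq:integral}
\P(B)=\Pi\;\E\int_0^\infty\!\!\int_{\R^d}\mathbf 1_B\,
\exp\Bigl\{-h-\frac{h^2}{2u^2}-\frac{(\delta u)^2\|z\|_\Lambda^2}2\Bigr\}\,dz\,dh,
\qquad
\Pi=\frac{(\delta u)^d\phi(u)}{(2\pi)^{d/2}u},
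\end{equation}
where the expectation is over $R$. By \eqref{eq:bad}, replacing $B\subset A_u$ by $B\cap\Omega$ changes its probability by at most $C\Pi e^{-cu^2}$ when $\delta\le\delta_0$.

We have $r(x)=1-\frac12\|x\|_\Lambda^2+O(\|x\|^4)$ and $\nabla r(x)=-\Lambda x+O(\|x\|^3)$. Hence, uniformly for $z$ and $t$ in bounded sets and $\delta\le1$,
\begin{equation}\label{eq:expansion}
F(t)=q_z(t)+\frac{R(\delta t)}{\delta^2u}+O\Bigl(\delta^2+\frac h{u^2}\Bigr).
\end{equation}
Suppose that $R$ and $h$ are fixed, $z$ stays bounded, $u\to\infty$ and $\delta u\to a<\infty$. Then $\Omega$ holds eventually by \eqref{eq:regression}, and for each fixed $t$,
\begin{equation}\label{eq:pointwise}
F(t)=q_z(t)+\frac{G[t]}{2u}+o(1/u).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:first}}

Let $\delta u\to a<\infty$. For subevents of $A_u\cap\Omega$, the integrand in \eqref{eq:integral} is dominated by $e^{-h}\mathbf 1\{z\in B_T\}$. It is therefore enough to examine indicators for fixed $(R,h,z)$. Outside a null set, the values $q_z(t)$, $t\in\Z^d$, are distinct and $h+a^2q_z(t)\ne0$ for all $t$.

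By \eqref{eq:pointwise}, eventually $A_u$ holds if and only if $z\in V_\cN$. If $z\in V$, then eventually $F<0$ at all nonzero sites of $B_T$, and $H_u$ holds by Lemma~\ref{lem:local}(a). Consequently
\begin{equation}\label{eq:first}
\rho_u^{\pk}/\Pi\to J_a(V_\cN),\qquad\liminf\rho_u/\Pi\ge J_a(V).
\end{equation}
Every sequence with $u\to\infty$ has a subsequence along which $\delta u$ converges in $[0,\infty]$. Using \eqref{eq:first} for a finite limit and Lemma~\ref{lem:single} for an infinite one, we obtain \eqref{eq:rho-lower}.

If $z\in V_\cN\setminus V$, choose a site $t$ with $q_z(t)>0$ and a lattice path from $o$ to $t$. If $h+a^2q_z>0$ along the path, then by \eqref{eq:exceed} the origin is eventually a secondary peak. This condition holds for all $h>0$ when $a=0$, which proves (i). For any $a$ it holds for all large $h$, and (ii) follows from Lemma~\ref{lem:geom}(ii) and Fatou's lemma.

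Let $a>0$ and $z\in V$. By Lemma~\ref{lem:local}(c) and \eqref{eq:exceed}, $C_u(o)$ stays in a bounded set. It is therefore eventually the component of $o$ in $\cE_a(h,z)$. This component is $\{o\}$ for small $h$ and $z$, so $\liminf\P(S_u=1)>0$. If $m\ge2$, then $V_\cN=V$ and $\cE_a(h,z)$ is connected. Thus $\P(S_u=k)\to\mu_a\{k\}$ for each $k$, and Scheff\'e's lemma gives convergence in total variation.

Finally, let $t_k(z)$ be the $k$th nearest lattice point to $z$. Then $|\cE_a(h,z)|\ge k$ exactly when $h>-a^2q_z(t_k(z))$. Integration in $h$ gives
\[
J_a(V)\,\mu_a\{k,k+1,\dots\}=\int_Ve^{-a^2\|z-t_k(z)\|_\Lambda^2/2}\,dz.
\]
Up to null sets, $z\mapsto z-t_k(z)$ is a piecewise translation that maps $V$ bijectively onto $\mathcal B_k$. This proves \eqref{eq:brillouin}. \qed

\subsection*{Proof of the upper bounds in Theorem~\ref{thm:main}}

Let $m\ge2$, so that $V_\cN=V$, and let $\delta\le\delta_0$. On $(A_u\setminus H_u)\cap\Omega$, a highest site $v$ of $C_u(o)$ is a peak in $B_T$ with $F(v)>0$. In particular, $v\notin\cN\cup\{o\}$. Both $o$ and $v$ are peaks, so by \eqref{eq:shift} the apex $z$ solves \eqref{eq:system} with $e=\sup_{B_{2T}}|F-q_z|\le\eta$. By our choice of $\eta$, the vector $v$ is a missing contact.

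If $m=\infty$, the event is therefore empty. Then \eqref{eq:bad} and \eqref{eq:rho-lower} give $\varepsilon(u,\delta)\le e^{-cu^2}$ for $\delta\le\delta_0$ and large $u$. Lemma~\ref{lem:single} covers $\delta>\delta_0$.

Let $2\le m\le d$. For $\delta>u^{-1/2}$ we have $\bar\delta^2u^2\ge u$, and Lemma~\ref{lem:single} implies \eqref{eq:uniform}. For $\delta\le u^{-1/2}$ and large $u$, \eqref{eq:expansion} gives
\[
e\le\min(1,\tau/u),\qquad\tau=C(1+h+\|R\|_{C^2}).
\]
We use Hoffman's bound \cite{Hoffman52}: if a finite system of linear inequalities is solvable, then a point violating each inequality by at most $e$ is within $Ce$ of a solution, with $C$ depending only on the system. At $e=0$, the solution set of \eqref{eq:system} is $\Gamma_v$.

For fixed $(R,h)$, let $Z_u$ be the set of $z$ for which $(A_u\setminus H_u)\cap\Omega$ occurs. We have shown that
\begin{equation}\label{eq:tubes}
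Z_u\subset\bigcup_v\mathcal T_v,\qquad
\mathcal T_v=\{z:\operatorname{dist}(z,\Gamma_v)\le C\min(1,\tau/u)\},
\end{equation}
where the union is over the missing contacts. Their faces have codimension at least $m$, so
\begin{equation}\label{eq:dominate}
\vol(Z_u)\le C\tau^mu^{-m},\qquad\E\int_0^\infty\tau^me^{-h}\,dh<\infty.
\end{equation}
Moreover, $F(v)>0$ gives $q_z(v)>-\eta$, hence $\langle z,v\rangle_\Lambda>\frac14\|v\|_\Lambda^2$. Thus $\|z\|_\Lambda\ge c$ on $Z_u$. By \eqref{eq:integral},
\[
\rho_u^{\pk}-\rho_u\le C\Pi\bigl(u^{-m}e^{-c(\delta u)^2}+e^{-cu^2}\bigr).
\]
By \eqref{eq:rho-lower}, $\Pi/\rho_u^{\pk}\le C(1+\delta u)^d$. Since $(\delta u)^2\le u$, decreasing $c$ yields \eqref{eq:uniform}. \qed

\subsection*{Proof of Theorem~\ref{thm:leading}}

By \eqref{eq:dominate} and dominated convergence, we may fix $(R,h)$ and compute the limit of $u^m$ times the integral over $Z_u$ in \eqref{eq:integral}. In \eqref{eq:tubes}, the tubes with $v\notin\cM$ have volume $O(u^{-m-1})$ and can be discarded. On a tube with $v\in\cM$, write
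\[
z=y+\zeta/u,\qquad y\in v/2+L_v^\perp,\quad\zeta\in L_v,\qquad dz=u^{-m}\,dy\,d\zeta.
\]
Both $y$ and $\zeta$ range over bounded sets. If $y\notin\Gamma_v$, then eventually $z\notin\mathcal T_v$. The relative boundary of $\Gamma_v$ is $dy$-null. So fix $y$ in the relative interior and fix any $\zeta\in L_v$. By Lemma~\ref{lem:geom}(i) and (iii), $y$ lies on the face of no other missing contact. Hence $z$ eventually lies in no other tube, and overlaps do not contribute to the limit.

By \eqref{eq:pointwise} and Lemma~\ref{lem:geom}(i),
\[
uF(t)\to g_\zeta(t)\quad(t\in D_v),\qquad F(t)\to q_y(t)<0\quad(t\in\Z^d\setminus D_v).
\]
For almost every $\zeta$, the function $g_\zeta$ has no zero on $D_v\setminus\{o\}$. By \eqref{eq:exceed}, all sites of $D_v$ eventually exceed $u$. The set $D_v$ is a superlevel set of $q_y$, so it is connected and eventually lies in $C_u(o)$.

Since $D_v\cap\cN=D_v\setminus\{o,v\}$, eventually $A_u$ holds if and only if $g_\zeta<0$ on $D_v\setminus\{o,v\}$. In that case $F<0$ at all sites of $B_T$ other than $o$ and $v$. By Lemma~\ref{lem:local}(a), $H_u$ then fails if and only if $g_\zeta(v)>0$. Thus the indicator of $Z_u$ converges to the indicator of the set in \eqref{eq:kappa}. In particular, \eqref{eq:dominate} and Fatou's lemma give $\kappa_v<\infty$. Dominated convergence now yields
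\[
u^m(\rho_u^{\pk}-\rho_u)/\Pi\to\sum_{v\in\cM}\kappa_vJ_a(\Gamma_v).
\]
Together with \eqref{eq:first}, this proves $u^m\varepsilon(u,\delta)\to K(a)$.

To see that $\kappa_v>0$, take $G[t]=2\langle v,t\rangle_\Lambda^2$ and $\zeta=-(1-\theta)\|v\|_\Lambda^2v$. Then
\[
g_\zeta(t)=\langle v,t\rangle_\Lambda\bigl(\langle v,t\rangle_\Lambda-(1-\theta)\|v\|_\Lambda^2\bigr).
\]
The set $D_v$ lies on the $\Lambda$-sphere with diameter $[o,v]$. Hence $0<\langle v,t\rangle_\Lambda<\|v\|_\Lambda^2$ on $D_v\setminus\{o,v\}$, and the strict inequalities in \eqref{eq:kappa} hold for small $\theta>0$. They persist near this pair $(G,\zeta)$. By Assumption~\ref{ass}, $G$ has full support in the symmetric matrices, so $\kappa_v>0$.

Let $a>0$. For each $y$, almost every $h$ satisfies $h+a^2q_y(t)\ne0$ for all $t\in\Z^d$. As in the proof of Proposition~\ref{prop:first}, on $A_u$ we then have $C_u(o)=\cE_a(h,y)$ eventually. This set does not depend on $(G,\zeta)$. Inserting the indicator of $\{|C_u(o)|=k\}$ in the computation above gives $\nu_{u,\delta}\{k\}\to\nu_a\{k\}$, and Scheff\'e's lemma applies. The limit of $u^m\Delta(u,\delta)$ follows from Lemma~\ref{lem:sandwich} and Proposition~\ref{prop:first}(iii). It is positive because $\mu_a\{1\}>0=\nu_a\{1\}$. \qed

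\subsection*{Proof of the lower bounds in Theorem~\ref{thm:main}}

For $m=1$, combine Lemma~\ref{lem:sandwich} with Proposition~\ref{prop:first}(ii) and (iii). For $2\le m\le d$, take $\delta=1/u$ in Theorem~\ref{thm:leading}. The remaining case uses a Gaussian change of mean.

\begin{lemma}\label{lem:tilt}
Let $Y$ be a linear combination of $f(o)$ and the variables $\partial_{ij}f(o)$. Put $g(x)=\E[Yf(x)]$ and $Q=-\nabla^2g(o)$. Suppose that $g(o)=1$ and that some $v\in\Z^d\setminus(\cN\cup\{o\})$ satisfies
\begin{equation}\label{eq:twopeaks}
Q[v+2s]>Q[v]\quad\text{for all }s\in\cN.
\end{equation}
Then $\liminf_{u\to\infty}u^{-2}\log\Delta^*(u)\ge-(\E Y^2-1)/2$.
\end{lemma}

\begin{proof}
The function $g$ is even, so $\nabla g(o)=0$. Fix $\theta>0$. For each $t$, as $\delta\to0$,
\[
\tilde g(t):=(1+\theta)g(\delta(t-v/2))=(1+\theta)\bigl\{1-\delta^2Q[2t-v]/8+o(\delta^2)\bigr\}.
\]
Fix a lattice path from $o$ to $v$. Choose $\delta$ so small that $\tilde g>1$ on the path and that $o$ and $v$ are strict lattice local maxima of $\tilde g$. Let $I$ consist of the path and its neighbors. For small $c>0$, the event
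\[
B=\Bigl\{\max_{t\in I}|X_t-u\tilde g(t)|<cu\Bigr\}
\]
forces $o$ and $v$ to be peaks of one cluster. Almost surely one of them is secondary, so $\P(B)\le2(\rho_u^{\pk}-\rho_u)$.

We have $\tilde g(t)=\E[Y'X_t]$, where $Y'$ is $1+\theta$ times a translate of $Y$. The Cameron--Martin formula and the symmetry $f\mapsto-f$ give, for large $u$,
\[
\P(B)=e^{-u^2\E Y'^2/2}\,\E\Bigl[\cosh(uY')\,\mathbf 1\bigl\{\max_{t\in I}|X_t|<cu\bigr\}\Bigr]
\ge\tfrac12e^{-(1+\theta)^2u^2\E Y^2/2}.
\]
At this fixed mesh, Lemma~\ref{lem:single} gives $\P(S_u=1)\to1$ and $\rho_u^{\pk}\le e^{-u^2/2}$. Apply Lemma~\ref{lem:sandwich} and let $\theta\to0$.
\end{proof}

Choose a primitive vector $v\notin\cN$ and extend it to a basis of $\Z^d$. Let $Q$ be the form for which this basis is orthonormal. Then \eqref{eq:twopeaks} holds. By nondegeneracy, some $Y$ gives $g(o)=1$ and $\nabla^2g(o)=-Q$. Lemma~\ref{lem:tilt} proves the lower bound in (iii). \qed

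\subsection*{Proof of Theorem~\ref{thm:constant}}

Here $m=d$, $\cM=\{-1,1\}^d$ and $\Gamma_v=\{v/2\}$. These vertices maximize $\|z\|_\Lambda$ on the cube $V$, so $K(a)\le K(0)$. Pass to subsequences along which $\delta u$ converges in $[0,\infty]$. Theorem~\ref{thm:leading} and \eqref{eq:uniform} then give $\limsup u^d\Delta^*(u)\le K(0)$. Conversely, for every $a>0$,
\[
\liminf_{u\to\infty}u^d\Delta^*(u)\ge K(a)\,\dTV(\mu_a,\nu_a).
\]
Since $K$ is continuous, it remains to show that $\dTV(\mu_a,\nu_a)\to1$ as $a\to0$. Balls and volumes in the rest of this proof are Euclidean.

\emph{Step 1: $\nu_a$ is carried by a sparse set.} Let $\mathcal A$ be the set of lattice point counts of open balls centered at $(\frac12,\dots,\frac12)$. Then $\nu_a(\mathcal A)=1$. A ball with at most $n$ lattice points has radius at most $Cn^{1/d}$. If the count is nonzero, it is determined by the largest value of $\sum_i(2t_i-1)^2$ over those points. This value is an integer at most $Cn^{2/d}$. For $d\ge3$ it follows that
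\begin{equation}\label{eq:sparse}
|\mathcal A\cap[0,n]|=o(n).
\end{equation}
For $d=2$, \eqref{eq:sparse} follows from Landau's theorem \cite{Landau08} that only $O(n/\sqrt{\log n})$ integers up to $n$ are sums of two squares.

\emph{Step 2: a randomly centered shell is rarely empty.} Let $z$ be uniform on $V$, and let $N(z,s)$ count the lattice points in the open ball with center $z$ and volume $s$. For $L\ge1$, the variable $Y_s=N(z,s+L)-N(z,s)$ has mean $L$. For $s\ge s_0(L)$, the corresponding shell has inner radius $\varrho\ge1$ and thickness $\omega\le1$, with $\varrho^{d-1}\omega\le CL$.

Following Kendall \cite{Kendall48}, we compute the variance by Parseval's identity. At a frequency $k\ne o$, the Fourier transforms of the surface measure of a sphere and of the indicator of a ball, both of radius $\varrho$, are at most $C(\varrho/\|k\|)^{(d-1)/2}$ and $C(\varrho/\|k\|)^{(d-1)/2}/\|k\|$ in modulus. Both bounds follow from the $O(x^{-1/2})$ decay of Bessel functions. The shell is both a union of spheres and a difference of balls, so
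\[
\Var Y_s\le C\varrho^{d-1}\sum_{k\in\Z^d\setminus\{o\}}\|k\|^{1-d}\min(\omega,\|k\|^{-1})^2\le C\varrho^{d-1}\omega\le CL.
\]
Chebyshev's inequality gives $\P(Y_s=0)\le C/L$, with $C$ depending only on $d$.

\emph{Step 3: $\mu_a$ avoids the sparse set.} For fixed $z$ and $k$, monotonicity of $N(z,\cdot)$ shows that $\{s:N(z,s)=k,\ Y_s>0\}$ has length at most $L$. Also $N(z,s)\le Cn$ for $s\le n$ and $n\ge1$. Therefore
\[
\frac1n\int_0^n\P\{N(z,s)\in\mathcal A\}\,ds\le\frac{L\,|\mathcal A\cap[0,Cn]|}n+\frac{s_0(L)}n+\frac CL.
\]
Letting $n\to\infty$ and then $L\to\infty$ shows that the left side tends to zero.

In the definition of $\mu_a$, substitute $h'=h+a^2\|z\|_\Lambda^2/2$. The ball defining $\cE_a(h,z)$ has volume $c_0a^{-d}(h')^{d/2}$, where $c_0$ depends only on $d$ and $\lambda$. Enlarging the range of $h'$ to $(0,\infty)$ gives
\[
\mu_a(\mathcal A)\le\frac{J_0(V)}{J_a(V)}\int_0^\infty\P\{N(z,a^{-d}s)\in\mathcal A\}\,\psi(s)\,ds.
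\]
Here $z$ is uniform on $V$, and $\psi$ is the density of $c_0(h')^{d/2}$ for a standard exponential $h'$. Approximate $\psi$ in $L^1$ by bounded functions of compact support. The preceding limit then gives $\mu_a(\mathcal A)\to0$, so $\dTV(\mu_a,\nu_a)\to1$. The planar constant is \eqref{eq:KNN} at $a=0$. \qed

\subsection*{Proof of Theorem~\ref{thm:moore}}

Assumption~\ref{ass} holds for this covariance, and $\beta\le1/3$.

\emph{Step 1: two peaks force a failure of concavity.} Suppose that a finite cluster has two peaks and that the values of $X$ are distinct. Among the self-avoiding paths joining the peaks within the cluster, choose one whose minimum is largest. Since the endpoints are peaks, the lowest site $b$ is not an endpoint. Let $s$ and $s'$ be its neighbors on the path. They are not adjacent, since otherwise deleting $b$ would raise the minimum. No common neighbor of $s$ and $s'$ is higher than $b$, since otherwise substituting it for $b$ and erasing loops would do the same.

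Thus $\|s'-s\|_\infty=2$. Write $s'-s=2p+p'$, where $p,p'\in\{-1,0,1\}^d$ have disjoint supports and $p\ne o$. Both $s+p$ and $s+p+p'$ are common neighbors of $s$ and $s'$. Hence
\begin{equation}\label{eq:defect}
U:=\frac{X_s+X_{s+2p+p'}}2>u,\qquad U>U':=\frac{X_{s+p}+X_{s+p+p'}}2.
\end{equation}

\emph{Step 2: a variance bound valid at every mesh.} For deterministic $s,p,p'$ of this form, define
\[
Y_{s,p,p'}=U+\theta(U-U'),\qquad\theta=\max\Bigl\{0,-\frac{\Cov(U,U-U')}{\Var(U-U')}\Bigr\}.
\]
Then \eqref{eq:defect} implies $Y_{s,p,p'}>u$. We claim that
\begin{equation}\label{eq:var}
\Var Y_{s,p,p'}\le1/(1+\beta).
\end{equation}
Put $x=r(\delta p)\in(0,1)$ and $y=r(\delta p')\in(0,1]$. As the supports are disjoint,
\[
\Var U=\frac{1+x^4y}2,\qquad\Var U'=\frac{1+y}2,\qquad\Cov(U,U')=\frac{x(1+y)}2.
\]
In particular, $U-xU'$ is independent of $U'$ and has variance $(1-x^2)(1-x^2y)/2$.

If $\theta=0$, then $1+x^4y\ge x(1+y)$, which is equivalent to $xy(1+x+x^2)\le1$. Hence $3x^4y\le1$ and $\Var U\le2/3$, so \eqref{eq:var} holds.

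If $\theta>0$, then $\Var Y_{s,p,p'}=\Var(U\mid U-U')$. Restricting the joint density of $(U,U')$ to the diagonal gives
\[
\frac1{\Var Y_{s,p,p'}}=\frac2{1+y}+\frac{2(1-x)^2}{(1-x^2)(1-x^2y)}\ge1+\frac{1-x}{1-x^2y}.
\]
The function $(1-e^{-t})/t$ decreases on $(0,\infty)$. Therefore
\[
\frac{1-x}{1-x^2y}\ge\frac{\|p\|_\Lambda^2}{2\|p\|_\Lambda^2+\|p'\|_\Lambda^2}
\ge\frac{\|p\|_\Lambda^2}{\|p\|_\Lambda^2+\sum_j\lambda_j}\ge\beta,
\]
which completes the proof of \eqref{eq:var}.

\emph{Step 3: the upper bound.} Choose $L$ with $r\le1/3$ outside $B_L$, and put $n=L/\bar\delta$. Let $M$ be the largest absolute value of the variables
\[
Y_{s,p,p'}\quad(\|s\|\le n),\qquad (X_o+X_s)/2\quad(n<\|s\|\le n+\sqrt d).
\]
All have variance at most $1/(1+\beta)$. On $A_u\setminus H_u$, the cluster either leaves $B_n$ or lies in $B_n$ and has two peaks. In both cases $M>u$ almost surely.

We check that $\E M$ is bounded uniformly in $\delta$. For $\delta\ge1$ the number of variables is fixed. For $\delta\le1$,
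\[
\theta\le\Var(U-U')^{-1/2}\le\Var(U-xU')^{-1/2}\le C\delta^{-2}.
\]
Also $2(U-U')$ is a mixed second difference of $f$ with steps $\delta p$ and $\delta(p+p')$. Hence $M$ is at most a constant times the $C^2$ norm of $f$ on the fixed ball $B_{L+2\sqrt d}$. This norm has finite mean.

Lemma~\ref{lem:conc} now gives $\rho_u^{\pk}-\rho_u\le C\bar\delta^de^{-\gamma u^2}$ for every $\gamma<(1+\beta)/2$. By \eqref{eq:rho-lower} and Lemma~\ref{lem:sandwich},
\[
\limsup_{u\to\infty}u^{-2}\log\Delta^*(u)\le-\beta/2.
\]

\emph{Step 4: the lower bound.} For this covariance,
\[
\E[G_{ij}f(x)]=\lambda_i\lambda_jx_ix_jr(x),\qquad
\Cov(G_{ij},G_{kl})=\Lambda_{ik}\Lambda_{jl}+\Lambda_{il}\Lambda_{jk}.
\]
Let $\beta<\beta'<1/2$, and take $Y=f(o)+(\beta'/\lambda_1)\sum_jG_{1j}$ in Lemma~\ref{lem:tilt}. Then $\E Y^2=1+\beta'^2/\beta$, and
\[
g(x)=r(x)\Bigl(1+\beta'x_1\sum_j\lambda_jx_j\Bigr),\qquad
Q[x]=\lambda_1(1-2\beta')x_1^2+\sum_{j\ge2}\lambda_jx_j(x_j-2\beta'x_1).
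\]
Put $v=(2,1,\dots,1)$ and $\Sigma=\sum_{j\ge2}\lambda_j$, so that $\lambda_1(1-2\beta)=\beta\Sigma$. A point $x=v+2s$ with $\|s\|_\infty\le1$ has $x_1\in\{0,2,4\}$, and its other coordinates are odd. For $x_1\in\{2,4\}$ we have $0<\beta'x_1<2$, so each summand in $Q[x]$ is uniquely minimized at $x_j=1$. The minima of $Q$ for $x_1=0$, $2$ and $4$ are therefore
\[
\Sigma,\qquad Q[v]=\Sigma-4\lambda_1(\beta'/\beta-1),\qquad16\lambda_1(1-2\beta')+(1-8\beta')\Sigma.
\]
The second is less than $\Sigma$, and the third tends to $(1+8\beta)\Sigma$ as $\beta'\downarrow\beta$. Thus \eqref{eq:twopeaks} holds for $\beta'$ close to $\beta$. Lemma~\ref{lem:tilt} gives
\[
\liminf_{u\to\infty}u^{-2}\log\Delta^*(u)\ge-\beta'^2/(2\beta),
\]
and we let $\beta'\downarrow\beta$. \qed

\end{document}
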